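# A quasi-polynomial unit-cost algorithm for monotone linear complementarity problems over second-order cones

Claude

*Autonomous unpublished manuscript*

Let $K\subset R^n$ be a product of second-order cones. Let $M$ be a positive semi-definite matrix and $q$ a vector, both with integer entries of at most $L$ bits. This paper shows that the solvability of

$$y=Mx+q,\qquad x\in K,\quad y\in K,\quad x^Ty=0$$

can be decided exactly in $n^{O(\log n)}(\log L)^{O(1)}$ arithmetic operations and comparisons, each counted at unit cost whatever the length of its operands. The same bound decides feasibility of second-order cone programs with integer data, without any constraint qualification. In the Turing model it follows that this feasibility problem is equivalent, under quasi-polynomial-time reductions, to determining the sign of an integer given by an arithmetic circuit.

*Key words:* Linear complementarity problem, second-order cone, path of centers, exact feasibility, unit-cost arithmetic, PosSLP.

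## 1. Introduction

For $d\ge0$, define the rotated second-order cone

$$C_d=\{(a,t,s)\in R\times R\times R^d:\ a\ge0,\ t\ge0,\ 2at\ge\|s\|^2\}.$$

Let $K\subset R^n$ be a product of $k$ such cones. It is self-dual. We study the linear complementarity problem (LCP)

$$y=Mx+q,\qquad x\in K,\quad y\in K,\quad x^Ty=0. \tag{1.1}$$

The usual cone $\{x_0\ge\|(x_1,s)\|\}$ is mapped onto $C_d$ by $(a,t)=(x_0+x_1,(x_0-x_1)/2)$, with the inverse transpose applied to $y$. Linear inequalities are covered by $C_0=R^2_+$, after adding a dummy variable if necessary.

When $K$ is the orthant and $M$ is positive semi-definite, Kojima, Mizuno and Yoshise [9] solve (1.1) in $O(n^3L)$ arithmetic operations, where $L$ is the size of the input. They follow the path of centers for $O(L)$ digits and then round. Path following extends to second-order cones [7, 12], but the rounding does not. The system $x_1\ge2$, $x_{j+1}\ge x_j^2$ shows that exponentially many digits can matter. Earlier work on exact answers falls into three groups.

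1. General methods of real algebraic geometry [15], and path following carried to sufficient accuracy, take a number of operations exponential in the dimension.

2. Polynomial bounds hold in special cases. These include fixed dimension [14], a fixed number of quadratic forms [5], and the comparison of sums of square roots in unit-cost arithmetic [18].

3. For linear programs, the dependence on the size of the data was first reduced [2, 19] and has recently been removed. Li, Tang and Fang [10] describe and accelerate a strongly polynomial algorithm of OpenAI, which draws on a search method of Soleymani and Farina. Following a single central path cannot achieve this [1].

We are not aware of an earlier subexponential bound for deciding feasibility of general second-order cone programs. Throughout we work under the following conventions.

**Assumptions.** (i) $x^TMx\ge0$ for all $x$. The matrix $M$ need not be symmetric.

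(ii) An *operation* is an exact addition, subtraction, multiplication, division or comparison of two numbers, or one bit operation on discrete control data. Square roots and rounding of the data are not used.

**Theorem 1.** *Let $M$ and $q$ be real, and let $B\ge2$ be an integer with $n,\|M\|,\|q\|\le2^B$. A deterministic algorithm computes, in*

$$2^{O(\log^2k)}(n+\log B)^{O(1)}$$

*operations, a point $(x,y)\in K\times K$ with $x^Ty\le2^{-B}$ and the following property. If* (1.1) *has a solution $(x^*,y^*)$ with $\|x^*\|\le2^B$, then $\|y-Mx-q\|\le2^{-B}$ and $\|x\|\le\|x^*\|+1$.*

**Theorem 2.** *If the entries of $M$ and $q$ are integers of absolute value at most $2^L$, where $L\ge2$, then the solvability of* (1.1) *can be decided in $2^{O(\log^2k)}(n+\log L)^{O(1)}$ operations.*

*Second-order cone feasibility* asks, for integer $A$ and $b$, whether $Aw+b\in K$ for some real vector $w$. *PosSLP* asks whether the integer produced from $0$ and $1$ by a given straight-line program with $+,-,\times$ is positive [3].

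**Corollary.** (a) *Second-order cone feasibility can be decided in $n^{O(\log n)}(\log L)^{O(1)}$ operations, where $n$ bounds both dimensions of $A$ and $L$ bounds the bit lengths of the entries.*

(b) *In the Turing model, this problem and PosSLP reduce to each other in quasi-polynomial time. Moreover, it belongs to $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$.*

The reduction from PosSLP adapts an argument of Tarasov and Vyalyi [17]. The opposite reduction is the new one.

The algorithm has two parts. A center of (1.1) may have exponentially many relevant digits. We show that all of them can be recovered in polynomially many operations from the orders of magnitude of just $2k$ of its coordinates. Given a guess of these magnitudes, Algorithm 1 in Section 2 traces a path along which the $2k$ coordinates are held near the guess. It either reaches the center or names one coordinate that is not the most underestimated. Section 3 shows that these answers lead to a successful guess after quasi-polynomially many trials. Sections 4 and 5 prove the two claims, and Section 6 derives the results above.

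The search in Section 3 borrows three ideas from the method described in [10]: a recursion of logarithmic depth, multiplicative weights on tuples of coordinates, and difference-of-convex steps for choosing a query. That method relies on linear algebra to supply a direction for every coordinate at once. Here only one index is available, so we prove the required search theorem directly.

We write $e$ for the vector of ones, $e_i$ for a unit vector, and $1/\xi$ for the componentwise reciprocal. The notation $f\lesssim g$ means $f\le n^cg$ for an explicit absolute constant $c$.

## 2. A path from a guessed scale

In Sections 2 and 4 we assume

$$B\ge2,\qquad n,\|M\|,\|q\|\le2^B,\qquad x^TMx\ge2^{-B}\|x\|^2\ \text{ for all }x, \tag{2.1}$$

and we put $\mu=4^{-B}$ and $m=2k$.

We first rearrange the coordinates of $(x,y)$. Each cone receives two partner indices $i,\bar i\in\{1,\dots,m\}$. If its blocks in $x$ and $y$ are $(a,t,s)$ and $(\tau,\lambda,\sigma)$, put

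$$(\xi_i,\zeta_{\bar i},v_i)=(a,t,s),\qquad(\xi_{\bar i},\zeta_i,v_{\bar i})=(\lambda,\tau,-\sigma).$$

Write $z=(\xi,v,\zeta)\in R^{2n}$. Then $x^Ty$ becomes

$$Q(z)=\sum_{i=1}^m\big(\xi_i\zeta_i-\tfrac12v_i^Tv_{\bar i}\big).$$

Let $Z=\{z:y=Mx+q\}$ and $W=\{z:y=Mx\}$. The subspace $W$ has dimension $n$, and $Q\ge0$ on it.

A *frame* is a family $u=(u_i)$ of vectors, with $u_i$ of the same dimension as $v_i$ and $u_i=u_{\bar i}$. It defines a linear map

$$G_u(\xi,v,\zeta)=\Big(\xi,\ (v_i+\xi_iu_i)_i,\ \big(\zeta_i+u_i^Tv_{\bar i}+\tfrac12\xi_{\bar i}\|u_i\|^2\big)_i\Big).$$

Direct expansion shows that $G_u$ preserves $Q$ and $K\times K$, that $G_uG_{\tilde u}=G_{u+\tilde u}$, and that $\|G_u\|\le(1+\|u\|)^2$. Define

$$P(\xi,u,r)=G_u(\xi,0,r).$$

If $\xi>0$ and $r\ge0$, this point lies in $K\times K$ and has $Q=\xi^Tr$. The pair $(\xi,u)$ has exactly $n$ free coordinates.

**Lemma 1.** *If $P(\xi,u,r)$ and $P(\tilde\xi,\tilde u,\tilde r)$ belong to $Z$, then*

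$$(\xi-\tilde\xi)^T(r-\tilde r)\ \ge\ \tfrac12\sum_i\tilde\xi_i\xi_{\bar i}\|u_i-\tilde u_i\|^2 .$$

**Proof.** The difference of the two points lies in $W$, so $Q$ is nonnegative on it. Apply $G_{-\tilde u}$ and put $g=u-\tilde u$. The difference becomes

$$\big(\xi-\tilde\xi,\ (\xi_ig_i)_i,\ (r_i-\tilde r_i+\tfrac12\xi_{\bar i}\|g_i\|^2)_i\big).$$

The value of $Q$ at this vector is the left side of the assertion minus the right side. □

By Appendix A, $Z$ contains a *center* $z^*=P(\xi^*,u^*,\mu/\xi^*)$ with

$$\|z^*\|\le2^{3B+3},\qquad\xi^*\ge2^{-5B-3}e. \tag{2.2}$$

The unknown orders of magnitude are

$$\alpha_0=0,\qquad\alpha_i=\lfloor\log_4\xi_i^*\rfloor\quad(i=1,\dots,m).$$

Any two of them differ by at most $R=8B$. A *guess* is an integer vector $p=(p_0,\dots,p_m)$ with entries between $0$ and $DR$, where $D=\lceil\log_2(m+1)\rceil$.

Given a guess, put $d_i=4^{p_i-p_0}$ and change variables by

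$$\xi_i\to\xi_i/d_i,\qquad v_i\to v_i\sqrt{d_{\bar i}/d_i},\qquad\zeta_i\to d_i\zeta_i. \tag{2.3}$$

The factors are rational and lie between $2^{-O(Bn)}$ and $2^{O(Bn)}$. The change preserves $Q$ and $K\times K$. It takes $P(\xi,u,r)$ to a point of the same form, and a center to a center. We keep the names $Z,W,z^*$ for the transformed objects. The guess now says that $\xi^*$ is near $e$.

For $\nu\ge\mu$, consider the equation in $(\xi,u)$, with $\xi>0$:

$$P(\xi,u,r_\nu(\xi))\in Z,\qquad r_\nu(\xi)=\mu e+\nu(1/\xi-e). \tag{2.4}$$

At $\nu=\mu$ it defines the center. For larger $\nu$, the second term of $r_\nu$ pulls $\xi$ towards $e$, and the point need not lie in $K\times K$.

Local distances are measured through the maps

$$S_\nu(\xi,v,\zeta)=(\xi,\ v/\sqrt\nu,\ \zeta/\nu),\qquad E_{u,\nu}=S_\nu G_{-u}.$$

Note that $Q(S_\nu z)=Q(z)/\nu$ and $S_\nu G_u=G_{u/\sqrt\nu}S_\nu$. Define

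$$\rho(\xi,u,\nu)=\operatorname{dist}\big(E_{u,\nu}P(\xi,u,r_\nu(\xi)),\ E_{u,\nu}Z\big),$$

$$\delta(\xi,u,\nu)=\operatorname{dist}\big((0,0,1/\xi-e),\ E_{u,\nu}W\big).$$

The first quantity is the residual of (2.4). The second controls how fast the residual grows when $\nu$ decreases.

Let $\delta_0=n^{-O(1)}$ be the constant of Lemma 3 below. Put $\omega=1+\delta_0/(100m^2)$ and $J=\lceil c_1Bn/(\omega-1)\rceil$. Here $c_1$ is a sufficiently large absolute constant, and $c_2$ below is an absolute constant sufficiently larger than $c_1$.

**Algorithm 1.** The input is a guess $p$.

*Step 0:* Apply (2.3). Let $\xi=e$, $u=0$ and $j=J$.

*Step 1:* Let $\nu=\mu\omega^{2j}$. Replace $(\xi,u)$ by the result of $\lceil\log_2(c_2Bn)\rceil$ Newton iterations for (2.4).

*Step 2:* If $j=0$, output $P(\xi,u,\mu/\xi)$ in the original coordinates and stop. Otherwise, if some $\xi_i<1/(16m)$, return the index $i$. Otherwise, if some $\xi_i>16m$, return the index $0$.

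*Step 3:* Find the largest $l\in\{1,\dots,j\}$ with $(\omega^{2l}-1)\,\delta(\xi,u,\nu)\le\delta_0/2$. Replace $j$ by $j-l$ and go to Step 1.

**Theorem 3.** *Assume* (2.1). *For every guess $p$, Algorithm 1 ends after $(n+\log B)^{O(1)}$ operations in one of two ways:*

(a) *it outputs a point of $K\times K$ with $x^Ty=m\mu$, within distance $2^{-B}$ of the center;*

(b) *it returns an index $i\in\{0,\dots,m\}$ such that $\alpha_s-p_s>\alpha_i-p_i$ for some $s$.*

The proof is given in Section 4. For the guess $p=\alpha-(\min_i\alpha_i)e$, alternative (b) is impossible, so (a) occurs.

## 3. Searching for the scale

The search uses nothing about (1.1) except Theorem 3. Let $N=m+1\ge3$, and let $\alpha\in\mathbb Z^N$ be an unknown vector whose entries differ by at most $R$. Define

$$\operatorname{rank}(i,p)=|\{s:\alpha_s-p_s>\alpha_i-p_i\}|.$$

An *oracle* receives a guess $p$. It either ends the whole computation with success or returns an index of rank at least $1$.

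We construct procedures $A_0,\dots,A_D$, where $A_0$ is the oracle. The input of $A_d$ is an integer vector $b$ with $0\le b\le(D-d)Re$. Its answer $i$ is called *correct* if

$$\operatorname{rank}(i,b)\ge2^{d+1}-1.$$

No answer of $A_D$ can be correct. We shall show that incorrect answers cannot continue for long, so that the oracle must report success.

The procedures share a family of weighted *tests*. In a call with input $b$, each test $\theta$ is interpreted as a function $\phi_\theta$ of one of three forms:

$$\text{(I)}\ \sum_sp_s,\qquad\text{(II)}\ \max\{h-p_s,\ h'-p_{s'},\ -b_i\},\qquad\text{(III)}\ -\max\{h-p_s,\ -b_i\}.$$

There is one test of type (I). There is one test of type (II) or (III) for every choice of its indices $i$, $s\le s'$ and its integers $h,h'\in[-R,R]$.

A test is *true* if it has type (I), or if $h=\alpha_s-\alpha_i$ and, for type (II), also $h'=\alpha_{s'}-\alpha_i$. There are at most $2N^3$ true tests, and at most $2N^3(2R+1)^2$ tests in all. Their weights $w_\theta$ will be handled implicitly. Put

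$$T=2^{20}N^{11},\qquad\eta=1/(128N^4).$$

**Algorithm 2.** This is the procedure $A_d(b)$ for $d\ge1$. Let $c=(D-d+1)R$. For an integer vector $b\le p\le ce$, write $p^+=\min\{p+e,ce\}$. Set $f_\theta=1$ for all tests, and perform Steps 1–3 a total of $T$ times.

*Step 1:* Let $F$ be the average of the functions $\phi_\theta$ with weights $w_\theta f_\theta$. Find an integer vector $b\le p\le ce$ such that

$$F(p^+)\ge F(p)-1/T,\qquad F(p-e_s)\ge F(p)\ \text{ whenever }p_s>b_s. \tag{3.1}$$

*Step 2:* Let $j=A_{d-1}(p)$. If $p_j>b_j$, let $p^-=p-e_j$. Otherwise let $p^-=p$ and give one *vote* to $j$.

*Step 3:* Multiply each $f_\theta$ by $1-\eta\Delta_\theta$, where

$$\Delta_\theta=\frac{\phi_\theta(p^+)-\phi_\theta(p)}{4N}+\phi_\theta(p^-)-\phi_\theta(p).$$

After the last round, return an index with the most votes.

**Algorithm 3.** Start with equal weights $w_\theta$ summing to $1$, and repeat the following *pass*.

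*Step 1:* Run $A_D(0)$, keeping the weights $w_\theta$ fixed. Let $C\le T^D$ be the number of calls of Algorithm 2 that it makes, itself included.

*Step 2:* Multiply each $w_\theta$ by $\frac12+\frac1{4C}\sum f_\theta$, where the sum is over the final factors of these $C$ calls.

**Theorem 4.** *Algorithm 3 makes the oracle report success within $N^{O(\log N)}\log R$ queries. It can be implemented with $N^{O(\log N)}(\log R)^{O(1)}$ further bit operations.*

The proof is given in Section 5.

## 4. Proof of Theorem 3

We need four lemmas. The first is the way in which positive semi-definiteness enters the estimates.

**Lemma 2.** *Let $Q\ge0$ on a subspace $V$, and let $Q(z)\le-c\|z\|^2$. Then $\operatorname{dist}(z,V)\ge c\|z\|$.*

**Proof.** Let $w$ be the orthogonal projection of $z$ on $V$. The symmetric matrix of $Q$ has norm $1/2$, and $\|w\|\le\|z\|$. Hence

$$c\|z\|^2\le Q(w)-Q(z)\le\|w-z\|\,\|z\|.\qquad\square$$

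**Lemma 3.** *There is a constant $\delta_0=n^{-O(1)}\le1$ with the following property. Suppose that $\nu\ge\mu$, $\xi\in[1/(16m),16m]^m$ and $\rho(\xi,u,\nu)\le\delta_0$. Then* (2.4) *has a solution $(\xi^\circ,u^\circ)$ with $\|\xi^\circ-\xi\|\le1/(64m)$. The result $(\xi',u')$ of $l$ Newton iterations from $(\xi,u)$ satisfies*

$$\|\xi'-\xi^\circ\|\le2^{-2^l},\qquad\|u'-u^\circ\|\le2^{-2^l}\sqrt\nu.$$

**Proof.** Write the unknowns as $(\xi+h,\ u+\sqrt\nu g)$. Let $\Pi$ be the orthogonal projection on the complement of $E_{u,\nu}W$, and fix $z_0\in E_{u,\nu}Z$. Then (2.4) reads $H(h,g)=0$, where

$$H(h,g)=\Pi\Big[G_g\big(\xi+h,\ 0,\ (\mu/\nu)e+1/(\xi+h)-e\big)-z_0\Big].$$

These are $n$ equations in $n$ unknowns, and $\|H(0)\|=\rho(\xi,u,\nu)$. On the ball of radius $1/(64m)$, the second derivative of $H$ is $\lesssim1$.

The first derivative at $0$ is $\Pi\Lambda$, where

$$\Lambda(h,g)=\big(h,\ (\xi_ig_i)_i,\ (-h_i/\xi_i^2)_i\big).$$

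We have

$$-Q(\Lambda(h,g))=\sum_ih_i^2/\xi_i^2+\tfrac12\sum_i\xi_i\xi_{\bar i}\|g_i\|^2\ \gtrsim\ \|\Lambda(h,g)\|^2.$$

Lemma 2 gives $\|\Pi\Lambda(h,g)\|\gtrsim\|(h,g)\|$. Thus $\|H'(0)^{-1}\|\lesssim1$.

Let $\beta\ge1$ and $\ell\ge1$ bound $\|H'(0)^{-1}\|$ and the Lipschitz constant of $H'$. The Newton–Kantorovich theorem [13, 12.6.2] says that if $\beta^2\ell\|H(0)\|\le1/4$ and the ball of radius $2\beta\|H(0)\|$ lies in the domain, then this ball contains a zero, and the error after $l$ iterations is at most $2^{-2^l}$. Choose $\delta_0$ so that both conditions hold. □

Newton's method is invariant under affine changes of coordinates. Each iteration is therefore a linear system obtained directly from (2.4), and costs $O(n^3)$ operations.

**Lemma 4.** *Let $(\xi,u)$ solve* (2.4). *If $\nu=\mu$, then $(\xi,u)=(\xi^*,u^*)$. If $\nu>\mu$, then*

$$\sum_i\xi_i^*/\xi_i+\sum_i\xi_i\le2mX,\qquad\text{where }X=\max\{1,\xi_1^*,\dots,\xi_m^*\}.$$

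**Proof.** We have

$$r_\nu(\xi)-\mu/\xi^*=(\nu-\mu)(1/\xi-e)+\mu(1/\xi-1/\xi^*).$$

The inner product of the last term with $\xi-\xi^*$ is negative unless $\xi=\xi^*$. For $\nu=\mu$, Lemma 1 therefore gives $\xi=\xi^*$ and then $u=u^*$. For $\nu>\mu$ it gives $(\xi-\xi^*)^T(1/\xi-e)\ge0$. This says that the left side of the assertion is at most $m+\sum_i\xi_i^*$. □

An estimate of this kind is used to exclude solutions from a region in [8].

The next lemma explains why the steps are long. It serves the same purpose as the division of the central path into curved and straight parts in [2, 19]. For $z=(\xi,v,\zeta)$, call $(\xi,0,0)$, $(0,v,0)$ and $(0,0,\zeta)$ the *components* of $z$, and assign to their coordinates the degrees $0$, $1$ and $2$.

**Lemma 5.** *For every $n$-dimensional subspace $V\subset R^{2n}$, there is a set $\mathcal T$ of at most $2n$ real numbers with the following property. For every $\nu>0$ and $w\in S_\nu V$, each component $w'$ of $w$ satisfies*

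$$\operatorname{dist}(w',S_\nu V)\lesssim\exp\big(-\tfrac12\operatorname{dist}(\ln\nu,\mathcal T)\big)\|w\|.$$

**Proof.** Let $A$ be a $2n\times n$ basis matrix of $V$, and let $\pi_I(\nu)$ be the maximal minors of $S_\nu A$. The degree of a row set $I$ is the sum of the degrees of its rows, and lies between $0$ and $2n$. The squares of the minors of degree $d$ sum to $c_d\nu^{-d}$, where $c_d$ is independent of $\nu$.

Let $\mathcal T$ be the set of breakpoints of the function $t\mapsto\max_d(\ln c_d-dt)$. Put $\Delta=\operatorname{dist}(\ln\nu,\mathcal T)$, and let $d_0$ attain the maximum at $\ln\nu$. Different slopes differ by at least $1$. Hence the minors of degree other than $d_0$ contribute at most a fraction $2n\exp(-\Delta)$ of $\sum_I\pi_I^2$.

By the Cauchy–Binet formula, the orthogonal projection $\Pi$ on $S_\nu V$ has entries

$$\Pi_{ab}=\sum_{|I'|=n-1}\pi_{I'a}\pi_{I'b}\Big/\sum_I\pi_I^2,$$

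where $I'a$ denotes the rows $I'$ followed by row $a$. If $a$ and $b$ have different degrees, then every product contains a minor of degree other than $d_0$. The Cauchy–Schwarz inequality gives

$$|\Pi_{ab}|\le2\sqrt{2n}\exp(-\Delta/2).$$

Let $\Pi'$ be the coordinate projection with $w'=\Pi'w$. Then $w'-\Pi w'=(\Pi'\Pi-\Pi\Pi')w$. Every nonzero entry of this commutator is $\pm\Pi_{ab}$ with $a$ and $b$ of different degrees. □

We now prove Theorem 3. Put $\gamma=2^{-c_2Bn}$. All values of $\nu$ used by the algorithm satisfy $0\le\ln(\nu/\mu)\le3c_1Bn$.

*The hypotheses of Lemma 3 hold at each entry to Step 1.* In the original coordinates, set $a=d_i$ and $s=0$ in every block, and solve the equations $\lambda=d_{\bar i}$ for the coordinates $t$. Their matrix is a principal submatrix of $M$, whose inverse has norm at most $2^B$ by (2.1). After (2.3), we have a point of $Z$ with $\xi=e$ and norm $2^{O(Bn)}$. Thus $\rho(e,0,\nu)\le2^{O(Bn)}/\sqrt\nu$ for $\nu\ge1$. Since the first value of $\nu$ is at least $\mu\exp(c_1Bn)$, the initial residual is at most $\delta_0$.

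After Step 1, the errors in Lemma 3 are at most $\gamma$, so $\rho\lesssim\gamma$. In Step 3 we have $\delta\le\|1/\xi-e\|\le16m^{3/2}$, so $l=1$ is admissible. Let $\nu'=\nu\omega^{-2l}$ be the next parameter. Then

$$P(\xi,u,r_{\nu'}(\xi))=P(\xi,u,r_\nu(\xi))-(\nu-\nu')(0,0,1/\xi-e).$$

Passing from $S_\nu$ to $S_{\nu'}$ increases distances by at most the factor $\nu/\nu'$. Consequently

$$\rho(\xi,u,\nu')\le(\nu/\nu')\,\rho(\xi,u,\nu)+(\omega^{2l}-1)\,\delta(\xi,u,\nu)\le\delta_0,$$

by the choices of $c_2$ and $l$.

*The answer is valid.* If $j=0$, the exact solution approximated in Step 1 is the center, by Lemma 4. By (2.2) and (2.3), the output differs from it by at most $2^{O(Bn)}\gamma\le2^{-B}$. The output lies in $K\times K$ and has $Q=m\mu$. This is (a).

Suppose that $j>0$ and an index is returned. In the scaled coordinates, with $\xi_0^*=1$,

$$\alpha_i-p_i+p_0=\lfloor\log_4\xi_i^*\rfloor\qquad(i=0,\dots,m).$$

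If $i\ge1$ is returned, the exact solution has $\xi_i^\circ\le1/(8m)$, and Lemma 4 gives $X\ge4\xi_i^*$. If $0$ is returned, some $\xi_i^\circ\ge8m$, and Lemma 4 gives $X\ge4\xi_0^*$. In both cases (b) follows.

*The number of steps is small.* Consider only the parameters at which Step 3 is executed. At each of them the exact solution has $\xi^\circ\in[1/(32m),32m]^m$. Let $\tilde\nu$ be the last such parameter, with exact solution $(\tilde\xi,\tilde u)$. Apply Lemma 5 to $V=G_{-\tilde u}W$, and add $\ln\tilde\nu$ to $\mathcal T$.

Fix one of these parameters $\nu$. Put

$$\Delta=\operatorname{dist}(\ln\nu,\mathcal T),\qquad\varepsilon=\exp(-\Delta/2),\qquad g=(u^\circ-\tilde u)/\sqrt\nu.$$

Then $\tilde\nu/\nu\le\varepsilon$ and $\gamma\le\varepsilon\le1$. Both exact solutions have $\|r\|\lesssim\nu$, so Lemma 1 gives $\|g\|\lesssim1$.

Apply $E_{\tilde u,\nu}$ to the difference of the two points of $Z$. The result is the vector

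$$w=\Big(\xi^\circ-\tilde\xi,\ \ (\xi_i^\circ g_i)_i,\ \ (1/\xi^\circ-e)-\frac{\tilde\nu}{\nu}(1/\tilde\xi-e)+\big(\tfrac12\xi^\circ_{\bar i}\|g_i\|^2\big)_i\Big)\in S_\nu V,$$

and $\|w\|\lesssim1$. By Lemma 5, each of its components is within distance $\lesssim\varepsilon$ of $S_\nu V$.

The middle component $w_1$ satisfies

$$-Q(w_1)=\tfrac12\sum_i\xi_i^\circ\xi^\circ_{\bar i}\|g_i\|^2\gtrsim\|w_1\|^2.$$

Lemma 2 therefore gives $\|g\|\lesssim\varepsilon$. Substituting this in the last component, we obtain

$$\operatorname{dist}\big((0,0,1/\xi^\circ-e),\ E_{\tilde u,\nu}W\big)\lesssim\varepsilon.$$

For the computed pair $(\xi,u)$ we have $E_{u,\nu}=G_{(\tilde u-u)/\sqrt\nu}E_{\tilde u,\nu}$. The first factor has norm $\lesssim1$ and fixes every vector $(0,0,\zeta)$. Replacing $\xi^\circ$ by $\xi$ costs a further $\lesssim\gamma$. Hence

$$\delta(\xi,u,\nu)\lesssim\exp(-\Delta/2). \tag{4.1}$$

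Every step decreases $\ln\nu$ by at least $2\ln\omega\gtrsim1$. By (4.1) and the maximality of $l$, every step that does not reach $j=0$ also decreases it by at least $\Delta/2-c\ln n$, for an absolute constant $c$.

Assign each step to the point of $\mathcal T$ nearest to its starting value $\ln\nu$. Each point receives $n^{O(1)}$ steps with $\Delta\le4c\ln n$. Apart from the last step, all other steps have length at least $\Delta/4$. Those above the point either pass it or shrink the distance to it by a factor of at most $3/4$. Those below it increase the distance by a factor of at least $5/4$. Since $\Delta\le3c_1Bn$, each point receives $O(\log(Bn))$ such steps. The total number of steps is $n^{O(1)}\log B$.

Finally, $\delta^2$ is obtained by least squares, and $l$ by binary search using squared inequalities. The numbers $d_i$, $\sqrt{d_i}$ and $\sqrt\nu=2^{-B}\omega^j$ are obtained by repeated squaring. So each step costs $(n+\log B)^{O(1)}$ operations. This completes the proof of Theorem 3.

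## 5. Proof of Theorem 4

We first show that Step 1 of Algorithm 2 can be carried out.

We use L$^\natural$-convex functions on the integer lattice [11, Chapter 7]. A function $\psi$ is L$^\natural$-convex if $(p,p_\infty)\mapsto\psi(p-p_\infty e)$ is submodular. Such functions are submodular, and they are closed under nonnegative combinations and the addition of linear functions. They can be minimized over an integer box in time polynomial in the dimension, the logarithm of the side length and the cost of an evaluation [11, Section 10.3].

Tests of types (I) and (II) are L$^\natural$-convex. For type (II), this holds because a maximum of nonincreasing functions of single coordinates is submodular.

**Lemma 6.** *A vector satisfying* (3.1) *can be found by at most $T$ minimizations of L$^\natural$-convex functions.*

**Proof.** Write $F=F_1-F_2$, where $F_1$ collects types (I) and (II). Then $F_2(p)=\sum_sF_{2,s}(p_s)$ is separable and convex. The slopes

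$$\sigma_s(x)=F_{2,s}(x+1)-F_{2,s}(x)$$

are nondecreasing. Their total variations sum to at most $1$, because $F$ is an average.

Start with $p^0=b$. Let $p^{l+1}$ minimize

$$F_1(p)-\sum_s\sigma_s(p_s^l)\,p_s\quad\text{over integer vectors }p^l\le p\le ce.$$

Stop as soon as $\sum_s(\sigma_s(p_s^{l+1})-\sigma_s(p_s^l))\le1/T$. This takes at most $T$ iterations. For the final vector $p=p^{l+1}$, comparison with the feasible vector $p^+$ gives

$$F(p^+)-F(p)\ge\sum_s\big(\sigma_s(p_s^l)-\sigma_s(p_s)\big)(p_s^+-p_s)\ge-1/T.$$

We prove the second condition of (3.1) for every iterate by induction. It is vacuous for $p^0$. Let $p=p^{l+1}$. If $p_s>p_s^l$, minimality gives

$$F_1(p-e_s)-F_1(p)\ge-\sigma_s(p_s^l)\ge-\sigma_s(p_s-1)=F_2(p-e_s)-F_2(p).$$

If $p_s=p_s^l>b_s$, submodularity applied to $p-e_s$ and $p^l$ gives

$$F_1(p-e_s)-F_1(p)\ge F_1(p^l-e_s)-F_1(p^l).$$

The corresponding differences of $F_2$ are equal, so the induction hypothesis applies. □

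We always have $|\Delta_\theta|\le2$, so the factors $f_\theta$ stay positive. By (3.1), the weighted average of the $\Delta_\theta$ in each round is at least $-1/T$. Therefore, at the end of every call,

$$\sum_\theta w_\theta f_\theta\le(1+\eta/T)^T\sum_\theta w_\theta\le2\sum_\theta w_\theta. \tag{5.1}$$

The usual estimate $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$ (see [4]) gives

$$\ln f_\theta\ge-\eta\sum_{\text{rounds}}\Delta_\theta-4\eta^2T. \tag{5.2}$$

**Lemma 7.** *Suppose that a call $A_d(b)$ with $d\ge1$ returns an incorrect answer, although all $T$ answers of $A_{d-1}$ within it are correct. Then some true test ends with $\ln f_\theta\ge256N^3$.*

**Proof.** It suffices to find a true test with

$$\sum_{\text{rounds}}\Delta_\theta\le-T/(16N^4), \tag{5.3}$$

since (5.2) then gives $\ln f_\theta\ge T/(4096N^8)=256N^3$.

If fewer than $T/2$ rounds give a vote, the test of type (I) has $\sum\Delta_\theta\le T/4-T/2$, and (5.3) holds. Otherwise the answer $i$ has at least $T/(2N)$ votes. Put

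$$\kappa=2^d-1,\qquad t=\alpha_i-b_i,\qquad V=\{s:\alpha_s-b_s>t\}.$$

The answer is incorrect, so $|V|\le2\kappa$. For $p\ge b$ and integers $\ell>t$, let

$$n_\ell(p)=|\{s:\alpha_s-p_s\ge\ell\}|.$$

Every index counted here belongs to $V$. In a round that gives a vote to $i$, we have $p_i=b_i$ and $\operatorname{rank}(i,p)\ge\kappa$. Thus $n_{t+1}(p)\ge\kappa$ in that round, and in particular $|V|\ge\kappa$.

Let $y_s=\max\{\alpha_s-\alpha_i-p_s,\,-b_i\}$, and consider

$$\Phi(p)=\sum_{s,s'\in V,\ s\le s'}\max\{y_s,y_{s'}\}-(|V|-\kappa)\sum_{s\in V}y_s.$$

This is a sum of at most $2N^2$ true tests, counted with multiplicity. If the $y_s$ are sorted in decreasing order, the $r$th has coefficient $\kappa+1-r$. Hence

$$\Phi(p)=\text{constant}+\sum_{\ell>t}\chi(n_\ell(p)),\qquad\chi(x)=x(2\kappa+1-x)/2.$$

We use two properties of $\chi$. First, $\chi(0)=0$ and $\chi(x)\ge1$ for $1\le x\le2\kappa$. Second, $\chi(x+1)\le\chi(x)$ for $x\ge\kappa$.

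Consider the move from $p$ to $p^+$. If $p_s=c$, then $p_s\ge b_i+R$, and so $\alpha_s-p_s\le t$. Thus every coordinate counted by $n_{t+1}(p)$ does increase, and $n_\ell(p^+)=n_{\ell+1}(p)$ for $\ell>t$. It follows that

$$\Phi(p^+)-\Phi(p)=-\chi(n_{t+1}(p)).$$

This is never positive, and it is at most $-1$ in each round that gives a vote to $i$.

Consider the move from $p$ to $p^-=p-e_j$. It changes a count only if $\ell=\alpha_j-p_j+1>t$, and then it increases $n_\ell$ by one. But $n_\ell(p)=\operatorname{rank}(j,p)\ge\kappa$, because $j$ is a correct answer of $A_{d-1}$. Hence $\Phi(p^-)\le\Phi(p)$.

The sum of $\Delta_\theta$ over all rounds and all terms of $\Phi$ is therefore at most

$$-\frac1{4N}\cdot\frac T{2N}.$$

One of the at most $2N^2$ terms satisfies (5.3). □

We can now count the passes. By (5.1), Step 2 of Algorithm 3 keeps $\sum_\theta w_\theta\le1$. It multiplies each weight by at least $1/2$.

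In a pass without success, all answers of $A_0$ are correct and the answer of $A_D$ is incorrect. Lemma 7 applies to an incorrect call with the smallest $d$. Since $C\le T^D$ and $D\le N$, the weight of some true test is multiplied by at least

$$\exp(256N^3)/(4T^D)\ge2^{2N^3}.$$

The product of the weights of the true tests therefore at least doubles. This product never exceeds $1$, and it starts at no less than $(2N^3(2R+1)^2)^{-2N^3}$. So there are $O(N^3\log(NR))$ passes. Each makes at most $T^D=N^{O(\log N)}$ queries.

It remains to evaluate $F$ without listing the tests. Suppose that $H$ rounds have taken place in all calls so far. Fix the type and the indices of a test.

In one round, $\Delta_\theta$ depends only on the pairwise differences of the arguments of its maximum, truncated to $[-2,2]$. It is thus determined by comparing $h$, $h'$ and $h-h'$ with a constant number of known integers. Consequently $w_\theta f_\theta$ is constant on each of $O((H+1)^3)$ regions, each defined by intervals for $h$, $h'$ and $h-h'$.

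At a given $p$, a constant number of further comparisons makes $\phi_\theta(p)$ affine on each region. Its sum over the integer points of a region is then given by elementary summation formulas. The weights are rational numbers of length polynomial in $H$, $N$ and $\log R$.

Thus $F_1$, $F_2$ and the slopes in Lemma 6 can be evaluated in $(H+N+\log R)^{O(1)}$ bit operations. Since $H\le N^{O(\log N)}\log R$, Theorem 4 follows.

## 6. Regularization and exact decision

Under (2.1), Theorems 3 and 4 together compute a point as in Theorem 3(a) in $2^{O(\log^2k)}(n+\log B)^{O(1)}$ operations.

**Proof of Theorem 1.** Put $B'=2B+4$ and $\varepsilon=2^{-B'}$. The matrix $M+\varepsilon I$ satisfies (2.1) with $B'$ in place of $B$. Let $(\bar x,\bar y)$ be its center, and let $(x,y)\in K\times K$ be the computed point. Then $x^Ty=m\varepsilon^2\le2^{-B}$, and the two points are within distance $\varepsilon$.

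Let $(x^*,y^*)$ solve (1.1), with $\|x^*\|\le2^B$. Assumption (i) and the self-duality of $K$ give

$$0\le(\bar x-x^*)^T(\bar y-\varepsilon\bar x-y^*)\le m\varepsilon^2-\varepsilon\|\bar x\|\big(\|\bar x\|-\|x^*\|\big).$$

Hence $\|\bar x\|\le\|x^*\|+\sqrt{m\varepsilon}\le\|x^*\|+1/4$, and so $\|x\|\le\|x^*\|+1$. Finally,

$$\|y-Mx-q\|\le\varepsilon\|\bar x\|+\varepsilon(1+\|M\|)\le2^{B+2}\varepsilon\le2^{-B}.\qquad\square$$

For the exact decision we use the following consequence of the explicit bounds of Basu and Roy [6].

> There is an absolute constant $c$ with this property. Let $S\subset R^r$ be defined by at most $10r$ polynomial equations and non-strict inequalities of degree at most $3$, with integer coefficients of absolute value at most $2^\ell$, $\ell\ge1$. If $S$ is nonempty, it contains a point of norm at most $2^{\ell c^r}$. If $S$ is bounded, all its points satisfy this bound.

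**Proof of Theorem 2.** There is an explicit $B_1=L2^{O(n)}$ such that (1.1), if solvable, has a solution with $\|x^*\|\le2^{B_1}$. Define

$$S=\{(x,y)\in K\times K:\ \|x\|\le2^{B_1}+1,\ \|y-Mx-q\|\le1\},$$

$$f(x,y)=x^Ty+\|y-Mx-q\|^2.$$

If (1.1) is unsolvable, then $f$ is positive on the compact set $S$. The set $\{(x,y,w):(x,y)\in S,\ wf(x,y)=1\}$ is then bounded. The quoted result gives an explicit $B_2=L2^{O(n)}$ such that $f\ge2^{-B_2}$ on $S$.

Run the algorithm of Theorem 1 with $B=L2^{O(n)}$, chosen large enough for its hypotheses and with $B\ge B_1+B_2+2$. Answer yes exactly when the output lies in $S$ and has $f<2^{-B_2}$.

If (1.1) is solvable, Theorem 1 shows that the answer is yes. Otherwise no point passes the test. The thresholds are computed by repeated squaring, and $\log B=O(n+\log L)$. □

**Proof of the Corollary.** Write $w=w^+-w^-$, and consider (1.1) on the product of an orthant and $K$, with

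$$M=\begin{pmatrix}0&0&-A^T\\0&0&A^T\\A&-A&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\0\\b\end{pmatrix}.$$

The matrix is skew-symmetric. Any solution gives $Aw+b\in K$. Conversely, any feasible $w$ gives a solution whose third block of $x$ is zero. This proves (a).

A unit-cost computation on rational data can be simulated with a PosSLP oracle with polynomial overhead. One stores straight-line programs for all numerators and denominators [3]. So (a) gives a quasi-polynomial-time reduction to PosSLP. The opposite reduction is in Appendix B.

Finally, a guess $p$ has polynomially many bits, and some guess makes Algorithm 1 output a point. Whenever it outputs a point, the test in the proof of Theorem 2 gives the right answer. By Theorem 3, such a guess certifies either answer and can be checked in polynomially many operations. This proves (b). □

## 7. Conclusions

For monotone complementarity problems over second-order cones, the number of operations need depend only polynomially on the logarithm of the number of digits required. The price is a factor quasi-polynomial in the number of cones. For integer data, this gives an exact test of solvability.

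Three limitations should be kept in mind. The bound is not polynomial in $n$, and the only superpolynomial part is the combinatorial search of Theorem 4. The operands can have exponentially many digits, so the result does not give a quasi-polynomial Turing algorithm unless PosSLP has one. The method also does not cover semidefinite cones. It uses the fact that the formula for $P(\xi,u,r)$ and Lemma 1 remain useful when $r$ is negative, and we have no counterpart of this for blocks of order three or more.

## Appendix A. Existence and size of the center

Let $\psi(x)=-\sum\ln(2at-\|s\|^2)$ on the interior of $K$, with one term for each cone. This is a closed convex function when extended by $+\infty$, so its gradient is maximal monotone. The sum of a maximal monotone operator and a continuous, everywhere defined, strongly monotone map is surjective [16]. Under (2.1) there is therefore an interior point $x$ with

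$$y:=Mx+q=-\mu\nabla\psi(x).$$

In one block, put $u=s/a$ and $r=t-\|s\|^2/(2a)>0$. The equation becomes

$$\lambda=\mu/r,\qquad\sigma=-\lambda u,\qquad\tau=\mu/a+\tfrac12\lambda\|u\|^2,$$

while $s=au$ and $t=\mu/\lambda+\tfrac12a\|u\|^2$. Thus $(x,y)=P(\xi^*,u^*,\mu/\xi^*)$ with $\xi^*>0$.

Since $x^Ty=m\mu\le1$, we have

$$2^{-B}\|x\|^2\le x^TMx\le1+2^B\|x\|.$$

Hence $\|x\|\le2^{2B+1}$ and $\|y\|\le2^{3B+2}$. Also $\mu/\xi_i^*\le\zeta_i^*\le2^{3B+3}$. These inequalities give (2.2).

## Appendix B. The reduction from PosSLP

We follow the idea of [17]. Consider a straight-line program that computes an integer $X$. Use the identities

$$xy=\tfrac12\big((x+y)^2-x^2-y^2\big),\qquad(U-V)^2=(2U^2+2V^2)-(U+V)^2.$$

They let us write every intermediate value as a difference of two nonnegative values. In particular $X=U-V$, where $U$ and $V$ are computed by programs of linear size. These programs use only the constants $0$ and $1$, squaring, and linear combinations with fixed nonnegative rational coefficients.

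Replace each instruction "$g:=$ expression" by the constraint "$g\ge$ expression". A squaring constraint $g\ge h^2$ is the condition $(g,\tfrac12,h)\in C_1$. By induction, every feasible value of a variable is at least its value in the program. Thus $U$ and $V$ are the attained minima of two second-order cone programs.

Both programs are strictly feasible. By conic duality [12], $U$ is also the attained maximum of the dual of the first one. Therefore $X\ge1$ if and only if there are a dual feasible point for $U$ and a primal feasible point for $V$ such that the first objective value exceeds the second by at least $1$. After clearing denominators, this is an instance of second-order cone feasibility of polynomial size.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140–178.

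[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh, "Interior point methods are not worse than Simplex," arXiv:2206.08810.

[3] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P.B. Miltersen, "On the complexity of numerical analysis," *SIAM Journal on Computing* 38 (2009) 1987–2006.

[4] S. Arora, E. Hazan and S. Kale, "The multiplicative weights update method: a meta-algorithm and applications," *Theory of Computing* 8 (2012) 121–164.

[5] A.I. Barvinok, "Feasibility testing for systems of real quadratic equations," *Discrete & Computational Geometry* 10 (1993) 1–13.

[6] S. Basu and M.-F. Roy, "Bounding the radii of balls meeting every connected component of semi-algebraic sets," *Journal of Symbolic Computation* 45 (2010) 1270–1279.

[7] L. Faybusovich, "Euclidean Jordan algebras and interior-point algorithms," *Positivity* 1 (1997) 331–357.

[8] M. Kojima, N. Megiddo and S. Mizuno, "A primal–dual infeasible-interior-point algorithm for linear programming," *Mathematical Programming* 61 (1993) 263–280.

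[9] M. Kojima, S. Mizuno and A. Yoshise, "A polynomial-time algorithm for a class of linear complementarity problems," *Mathematical Programming* 44 (1989) 1–26.

[10] Y. Li, J. Tang and C. Fang, "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," arXiv:2612.15390 (2026).

[11] K. Murota, *Discrete Convex Analysis* (SIAM, Philadelphia, 2003).

[12] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

[13] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables* (Academic Press, New York, 1970).

[14] L. Porkolab and L. Khachiyan, "On the complexity of semidefinite programs," *Journal of Global Optimization* 10 (1997) 351–365.

[15] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Part I," *Journal of Symbolic Computation* 13 (1992) 255–299.

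[16] R.T. Rockafellar, "On the maximality of sums of nonlinear monotone operators," *Transactions of the American Mathematical Society* 149 (1970) 75–88.

[17] S.P. Tarasov and M.N. Vyalyi, "Semidefinite programming and arithmetic circuit evaluation," *Discrete Applied Mathematics* 156 (2008) 2070–2078.

[18] P. Tiwari, "A problem that is easier to solve on the unit-cost algebraic RAM," *Journal of Complexity* 8 (1992) 393–397.

[19] S.A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Mathematical Programming* 74 (1996) 79–120.
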